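# Guaranteeing the Gain from Dynamic Cross-Selling: An Index Policy That Secures 45% of It under Emergency Replenishment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the dynamic cross-selling model of Netessine, Savin and Xiao, in which a retailer with limited inventories chooses, for each arriving customer, a second product to offer and a price for the package. We evaluate a policy by its *gain*, the expected profit it adds to that of selling without packages. Guarantees on total revenue say nothing about this difference. We show that static packaging, and each heuristic originally proposed for the model, can miss almost all of the optimal gain.

For the Emergency Replenishment model we construct a deterministic index policy that secures at least 45% of the optimal gain in every instance. It is computed in one backward pass over single-product dynamic programs, and it reduces to the known exact decomposition when packaging is static. For the Lost Sales model, assuming that no customer pays more for a package than for its parts, we give a polynomial-time policy built from two-product programs. Its guaranteed share of the optimal gain tends to 1/16 as decision epochs become short. In both models, approximating the optimal gain arbitrarily well is NP-hard.

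## 1 Introduction

An online retailer that suggests a second product at checkout earns most of its revenue whether or not the suggestion is a good one. Netessine, Savin and Xiao [15], who formulated dynamic cross-selling as a revenue management problem, cite reports that the practice raises revenue by about 5%. At that figure, a retailer that never offers a package already collects 95% of what is attainable. A guarantee of one half, or even nine tenths, of optimal revenue does not tell this retailer whether a policy is worth running. The relevant quantity is the *gain*: package revenue, less the cost of the individual sales that packages displace.

The gain is hard to control because every product has customers of its own. Whether a unit can be spared is learned gradually, and the whole gain may come from a few products that happen to sell slowly. The retailer must steer its offers toward these products as they emerge, while keeping enough of their stock for better opportunities.

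In [15] it is shown that, if each product's complement is fixed in advance and stock-outs are covered at an extra cost (the Emergency Replenishment, or ER, model), the dynamic program splits into single-product programs. The dynamic choice of complements is treated by heuristics, as is the multiproduct model in which unmet requests are denied (the Lost Sales, or LS, model). That paper asks how much static packaging can lose and calls for efficient algorithms for many products.

We make three contributions.

First, we determine the worst-case cost of static packaging. With $m$ products, the best static scheme secures a share $1/(m-1)$ of the optimal gain and in general no more. None of the heuristics of [15] secures a constant share.

Second, and this is our main result, the decomposition of the ER model extends to dynamic packaging in approximate form. Each product solves its own dynamic program but is credited with only part of each future offer, according to how many competitors it expects. Ranking products by the resulting indices secures 45% of the optimal gain, for any number of products and any inventories, arrival rates and reservation prices. The guarantee also covers two ways of showing several packages to one customer.

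Third, we treat the LS model, where selling out a product also removes the customers through whom other products are sold. When packages command no premium, a policy based on two-product programs secures a share $(1-\lambda)^{I_1+\dots+I_m}/16$ of the optimal gain. Here $\lambda$ is the probability of an arrival in a decision epoch and the $I_j$ are the inventories. The bound is informative when epochs are short, and it tends to $1/16$ in the Poisson limit.

Section 2 states the model and the negative results. Sections 3 and 4 analyze the ER and LS models, and Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related literature

Aydin and Ziya [4] study the pricing of a promotional product under upselling. The closest guarantee for cross-selling is due to Chen, Ma, Simchi-Levi and Xin [7], who obtain 1/4 of optimal *total* revenue for checkout recommendations with lost sales, even under adversarial arrivals. To our knowledge, no efficient policy was known to secure a constant share of the gain in either model. The distinction resembles that between welfare and gains from trade in bilateral trade, where a constant factor for the latter came much later (Deng et al. [9]).

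The deterministic approximation of Gallego and van Ryzin [10] loses $O(\sqrt N)$ over $N$ epochs. In the LS model without premiums, the entire gain is $O(\sqrt N)$ when inventories equal expected demands. This is the case in which [15] finds dynamic cross-selling most valuable.

Constant shares of total revenue have been obtained from single-resource value functions by Alaei, Hajiaghayi and Liaghat [2], and from approximations built backward in time by Rusmevichientong, Sumida and Topaloglu [17] and Ma et al. [14]. From these papers we take the idea of using one approximation both to bound the optimum and to define the policy. Jiang [11] extends it to Markov-modulated demand by tabulating the modulating states. In our problem the corresponding state is the vector of all products' own demands, which is too large to tabulate.

When complements have no customers of their own and first-choice products never run out, the problem is one of online stochastic matching. There, constants better than ours are known against the optimal online policy (see Papadimitriou et al. [16] and Braverman et al. [6]). Aouad and Saritaç [3] and Collina et al. [8] allow agents to depart at random. As in [8], we compare actual availability with a simpler process that dominates it. In our setting the cost of using a unit also evolves randomly, and the arrival that depletes one product is the occasion to sell another.

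Section 4 uses three standard devices: the split of a reward into a threshold and a surplus (Samuel-Cahn [18]), an ex ante relaxation (Alaei [1]), and a random division of products into two roles (as in Balcan and Blum [5]).

## 2 Modeling the gain from cross-selling

We follow [15]. There are $m\ge2$ products with initial inventories $I_j$ and fixed prices $p_j$, and $N$ decision epochs. In each epoch, independently, at most one customer arrives. She requests product $i$, and is said to be of class $i$, with probability $\lambda_i$. Let $\lambda=\sum_i\lambda_i\le1$.

The firm may offer her one complement $j\ne i$ at a package price $p_i+r$, or make no offer. She buys the package with probability $q_{ij}(r)$, which is non-increasing in the add-on price $r\ge0$. Otherwise she buys product $i$ alone. In the ER model a unit of an out-of-stock product $j$ is procured at cost $b_j\ge0$. In the LS model a request for an out-of-stock product is observed and denied, and a package can be offered only if both its products are in stock. Leftover units are worthless.

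The best expected margin from offering $j$ to class $i$, when a unit of $j$ is valued at $d\ge0$, is
$$H_{ij}(d)=\max\Big\{0,\ \max_{r\ge0}q_{ij}(r)(r-d)\Big\}. \tag{1}$$
This function is non-increasing and 1-Lipschitz. We assume that it is finite and attained by some price when positive. In running times, finding its value and that price counts as one operation. We write $S=\sum_j(I_j+1)$.

The **gain** $\Gamma(\pi)$ of a policy $\pi$ is its expected profit minus the expected profit of making no offers. Let $\Gamma^*$ be the largest gain of any non-anticipating policy.

Let $X_j^n$ be the inventory of product $j$ at the start of epoch $n$. Let
$$Y_j^n=\big(I_j-\text{number of class } j \text{ arrivals before epoch } n\big)^+$$
be what that inventory would have been without cross-selling. The process $Y$ does not depend on the policy, and $X_j^n\le Y_j^n$.

If no later offers are made, giving up one of $x$ units in epoch $n$ has expected cost
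$$c_j^n(x)=b_j\Pr\big(\mathrm{Bin}(N-n,\lambda_j)\ge x\big) \tag{2}$$
in the ER model. In the LS model, $p_j$ replaces $b_j$.

**Lemma 1.** *In both models, $\Gamma(\pi)$ is the expected sum of $r-c_j^n(X_j^n)$ over all package sales, where $n$, $j$ and $r$ are the epoch, complement and add-on price of the sale.*

A *static packaging* allows class $i$ to be offered only one fixed complement $j(i)$. The heuristics of [15] are of four kinds:

- The myopic and decomposition heuristics use a static packaging.
- The two-stage heuristic selects the complement and price that attain $\max_jH_{ij}(c_j^n(X_j^n))$.
- The deterministic heuristic re-solves, in each epoch, the problem with remaining demands replaced by their means.
- The depletion ratio heuristics offer the other product with the largest $X_j^n/\lambda_j$.

**Proposition 1.** *The following hold in both models.*

*a) Some static packaging, with optimal dynamic prices, gains at least $\Gamma^*/(m-1)$. For every $m$, the factor $1/(m-1)$ cannot be increased.*

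*b) For each of the heuristics above and each $\varepsilon>0$, there is an instance with $\Gamma^*>0$ in which the heuristic gains at most $\varepsilon\Gamma^*$.*

Part b) is consistent with the good numerical results in [15], which concern total revenue with three or four products. The next result limits what any efficient method can do. Its first part is a direct consequence of a theorem of Teng and Yang [20].

**Proposition 2.** *The following hold in both models.*

*a) There is $\varepsilon_0>0$ such that approximating $\Gamma^*$ within a factor $1\pm\varepsilon_0$ is NP-hard.*

*b) Suppose that demand parameters may vary by epoch, that the firm also sets individual prices dynamically, and that the gain is measured against optimal pricing without packages. Then deciding whether $\Gamma^*>0$ is NP-hard.*

Thus a constant share is the strongest type of guarantee to be expected over all instances. Part b) shows that such a guarantee is not automatic: in a modestly richer model, the optimal gain cannot be efficiently approximated within any factor unless P = NP.

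## 3 The Emergency Replenishment model

### 3.1 Decomposition under dynamic packaging

Under static packaging, product $j$ knows which future customers it will be offered to and can count the full margin from each. Under dynamic packaging, many products count on the same customer. If each claims her in full, inventory is overvalued. If none does, as in the two-stage heuristic, it is undervalued.

We divide the claim one margin level at a time. If $\mu>1$ products are expected to offer a margin above $z$, each receives a fraction $1/\mu$ of the credit at level $z$. The expectation is taken under the inventories $Y$, so it requires no forecast of what the policy will have sold.

**Definition 1.** Let $G_j^{N+1}\equiv0$. For $n=N,\dots,1$, define
$$\Delta_j^n(0)=b_j,\qquad \Delta_j^n(x)=G_j^{n+1}(x)-G_j^{n+1}(x-1)\quad(1\le x\le I_j),$$
$$\mu_i^n(z)=\sum_{j\ne i}\Pr\big(H_{ij}(\Delta_j^n(Y_j^n))>z\big),\qquad \theta_i^n(z)=\frac1{\max\{1,\mu_i^n(z)\}}, \tag{3}$$
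$$a_{ij}^n(d)=\int_0^{H_{ij}(d)}\theta_i^n(z)\,dz, \tag{4}$$
$$G_j^n(x)=G_j^{n+1}(x)+\lambda_j\big(p_j-\Delta_j^n(x)\big)+\sum_{i\ne j}\lambda_i\,a_{ij}^n\big(\Delta_j^n(x)\big). \tag{5}$$
The **index policy** offers a class $i$ customer in epoch $n$ the product $j\ne i$ with the largest index $H_{ij}(\Delta_j^n(X_j^n))$, at the price that attains this index. It makes no offer if all indices are zero.

Each $\mu_i^n$ is a step function with at most $S$ jumps, determined by binomial probabilities. Sorting the jumps yields all the integrals needed in (5). The whole computation therefore takes $O(mNS\log S)$ operations, and serving a customer takes $m-1$ table look-ups.

**Proposition 3.**

*a) $\Delta_j^n(x)$ lies in $[0,b_j]$ and is non-increasing in $x$ and in $n$.*

*b) If $q_{ij}\equiv0$ for all $j\ne j(i)$, then $\theta\equiv1$ and the index policy is optimal.*

An optimal price in (1) is non-decreasing in $d$. By part a), the price of a given package therefore falls with time and with the complement's inventory, and it ignores all other current inventories. This is the structure established in [15] for static packaging. In the case of part b), recursion (5) is the decomposition of [15]. Setting $\theta\equiv0$ instead gives the two-stage heuristic.

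### 3.2 Performance of the index policy

Let $P_\mu$ be a Poisson variable with mean $\mu$, and put
$$\underline g(\mu)=E\min\Big\{1,\frac{P_\mu}{\max\{1,\mu\}}\Big\},\qquad 
\overline g(\mu)=\begin{cases}\mu,&\mu\le1,\\ 2-1/\mu,&\mu>1.\end{cases}$$
The backward pass also determines the two numbers
$$\underline\Gamma=\sum_{n,i}\lambda_i\int_0^\infty\underline g(\mu_i^n(z))\,dz,\qquad 
\overline\Gamma=\sum_{n,i}\lambda_i\int_0^\infty\overline g(\mu_i^n(z))\,dz. \tag{6}$$

**Theorem 1.** *In every instance of the ER model, the index policy $\pi$ satisfies*
$$0.45\,\overline\Gamma\ \le\ \underline\Gamma\ \le\ \Gamma(\pi)\ \le\ \Gamma^*\ \le\ \overline\Gamma .$$
*In particular, $\Gamma(\pi)\ge0.45\,\Gamma^*$.*

The theorem has no additive error, so it applies however small the gain is relative to revenue. It also gives the firm a computable interval for the value of cross-selling before any offer is made.

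The main obstacle in the proof is that cross-selling correlates the actual inventories in a way we cannot describe. We avoid describing it. Fix an epoch, a class and a margin level. Suppose that $K$ products would exceed this level without cross-selling, and that $K'\le K$ actually do. We show that this level contributes
$$\min\{1,K'\}+\theta\,(K-K')$$
to the gain of the index policy. The first term is earned from the present customer. The second was earned earlier: a product that has dropped out was sold at prices that included the credit it thereby gave up.

Whatever $K'$ is, the sum lies between $\min\{1,\theta K\}$ and $\theta K+1-\theta$. Both limits depend only on $Y$, and their expectations are within a constant factor of each other.

### 3.3 Offering several packages

Letting the customer choose among several packages is one of the extensions proposed in [15]. Let $R_i(\mathbf d)$ be the best expected margin from a menu shown to class $i$, when units are valued at $\mathbf d=(d_j)$. Our proof needs only a representation
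$$R_i(\mathbf d)=\int\min\Big\{1,\sum_{j\ne i}s_{ij}(z,d_j)\Big\}\,\nu_i(dz). \tag{7}$$
Here $\nu_i$ is a measure, $s_{ij}(z,d)\in[0,1]$ is non-increasing in $d$, and $d\mapsto\int s_{ij}(z,d)\,\nu_i(dz)$ is finite and 1-Lipschitz. For a single package, (7) holds with $s_{ij}(z,d)=\mathbf 1\{H_{ij}(d)>z\}$ and $\nu_i(dz)=dz$.

In general, replace $\mu$ and $a$ in Definition 1 by
$$\mu_i^n(z)=\sum_{j\ne i}E\,s_{ij}\big(z,\Delta_j^n(Y_j^n)\big),\qquad a_{ij}^n(d)=\int\theta_i^n(z)\,s_{ij}(z,d)\,\nu_i(dz), \tag{8}$$
and replace $dz$ in (6) by $\nu_i(dz)$. The policy shows the menu that is best for $d_j=\Delta_j^n(X_j^n)$.

**Proposition 4.** *Theorem 1 holds for every ER model with menus satisfying (7). This includes the following cases.*

*a) The firm shows up to $k$ add-ons, and add-on $j$ is bought with probability $q_{ij}(r_j)$ regardless of the others.*

*b) The firm prices all packages, and a class $i$ customer chooses complement $j$ with the logit probability $e^{\alpha_{ij}-\beta_ir_j}/(1+\sum_{l\ne i}e^{\alpha_{il}-\beta_ir_l})$, where $\beta_i>0$.*

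## 4 The Lost Sales model

Lost sales raise two new difficulties. Cross-selling a product may cut off the offers that its own customers would have received. Also, the value of a unit depends on which other products remain in stock, since a valuable class may survive only rarely and then bring many customers.

In this section we assume that **packages command no premium**:
$$q_{ij}(r)=0\quad\text{for } r>p_j. \tag{9}$$
This is natural when product $j$ is also on sale by itself. We also assume $\lambda<1$ and put
$$\kappa=(1-\lambda)^{-(I_1+\dots+I_m)}.$$
The factor $\kappa$ accounts for the dependence between classes that arises because an epoch holds at most one arrival. If demand per unit of time and inventories are fixed and epochs are shortened, then $\kappa\to1$.

### 4.1 Two-product programs

Number the units of product $j$ so that, without cross-selling, unit $k$ is sold when $Y_j$ falls from $k$ to $k-1$. If $Y_j^n=y\ge k$, giving up this unit costs $c_j^n(y-k+1)$.

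We attach to each unit one value $u_{ijk}^n(x,y)$ for each class $i\ne j$, where $x$ and $y$ stand for $Y_i^n$ and $Y_j^n$. A sale to class $i$ must cover the displacement cost, the value attached to class $i$ in its actual state, and the values attached to all classes averaged over their states.

**Definition 2.** Let $u_{ijk}^{N+1}\equiv0$ and
$$v_{ijk}^n(y)=E\big[u_{ijk}^n(Y_i^n,y)\mid Y_j^n=y\big].$$
Quantities at states of probability zero are set to zero. For $n=N,\dots,1$, perform three steps.

1. For $x\ge1$ and $1\le k\le y$, define the threshold
$$d_{ijk}^n(x,y)=c_j^n(y-k+1)+u_{ijk}^{n+1}(x-1,y)+\kappa\sum_{l\ne j}v_{ljk}^{n+1}(y). \tag{10}$$
Let $k_{ij}^n(x,y)$ be a unit $k\le y$ with the smallest threshold, and let $h_{ij}^n(x,y)$ be the value of $H_{ij}$ at that threshold. Put $h_{ij}^n(x,y)=0$ if $xy=0$.

2. For each $i$ and $x$, choose weights $w_{ij}^n(x,y)\in[0,1]$, zero wherever $h_{ij}^n$ is zero, that solve the fractional knapsack problem
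$$\max\ \sum_{j\ne i}E\big[(w_{ij}^nh_{ij}^n)(x,Y_j^n)\mid Y_i^n=x\big]\quad\text{s.t.}\quad\sum_{j\ne i}E\big[w_{ij}^n(x,Y_j^n)\mid Y_i^n=x\big]\le1. \tag{11}$$

3. Put $f_{ijk}^n=(\lambda_i/\kappa)\,w_{ij}^nh_{ij}^n\,\mathbf 1\{k=k_{ij}^n\}$ and
$$u_{ijk}^n(x,y)=f_{ijk}^n(x,y)+E\big[u_{ijk}^{n+1}(Y_i^{n+1},Y_j^{n+1})\mid Y_i^n=x,\ Y_j^n=y\big]. \tag{12}$$

Finally, let $\Phi=\sum_{i\ne j}\sum_k u_{ijk}^1(I_i,I_j)$.

The tables have $O(NS^3)$ entries, and every expectation involves only two products. The computation is therefore polynomial in $N$ and $S$.

### 4.2 The policy and its performance

Before the first epoch, each product is independently made a *host* or a *complement*, with probability 1/2 each. All units are initially unmarked. When a customer buys a host product $i$ in epoch $n$, the firm proceeds as follows, evaluating all tables at $(Y_i^n,Y_j^n)$.

1. It nominates each complement $j$ independently with probability $w_{ij}^n/\kappa$, and picks one nominee uniformly at random, if there is any.
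2. If it picked $j$ and unit $k=k_{ij}^n$ is unmarked, it offers $j$ at the price attaining $h_{ij}^n$. It marks the unit if the offer is accepted.
3. If that offer is impossible because $j$ is out of stock, it marks the unit with the probability that the offer would have been accepted.

No other offers are made. Marks are only bookkeeping, and individual requests are served whenever there is stock.

**Theorem 2.** *In the LS model with $\lambda<1$ and assumption (9), this policy $\pi$ satisfies $\Gamma(\pi)\ge3\Phi/16$, while $\Gamma^*\le3\kappa\Phi$. Hence*
$$\Gamma(\pi)\ \ge\ \frac{(1-\lambda)^{I_1+\dots+I_m}}{16}\,\Gamma^* .$$

For example, the share exceeds $1/17$ if $\lambda\sum_jI_j\le1/20$. No relation between inventories and expected demands is required, so products may be almost certain to sell out. Although the LS value function is not separable, with short epochs its gain is determined, up to a constant factor, by programs that each track two products.

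## 5 Summary

We have evaluated cross-selling policies by the profit that cross-selling itself creates. Table 1 collects the results.

| Policy | Setting | Guaranteed share of optimal gain |
|---|---|---|
| Heuristics of [15] | ER or LS | No positive constant |
| Best static packaging | ER or LS | Exactly $1/(m-1)$ |
| Index policy | ER, all instances | At least $0.45$ |
| Two-product policy | LS, no premium | At least $1/(16\kappa)$ |

*Table 1. Worst-case performance.*

In the worst case, then, dynamic pricing alone captures little of the value of cross-selling, and complements must be chosen dynamically. Under emergency replenishment, a constant share is recovered by inserting one sharing factor into the recursion that solves the static case.

Several questions remain. We have not shown that the constants 0.45 and 1/16 are best possible, and we have not tested the policies numerically. The LS guarantee is weak when $\lambda\sum_jI_j$ is large, and we do not know whether the factor $\kappa$ or assumption (9) can be removed. Finally, Proposition 2b uses time-varying demand, which leaves open the joint pricing of products and packages under stationary demand.

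## References

[1] Alaei, S., "Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers", *SIAM Journal on Computing*, 43 (2014).

[2] Alaei, S., M. Hajiaghayi and V. Liaghat, "Online prophet-inequality matching with applications to ad allocation", *Proceedings of EC* (2012).

[3] Aouad, A., and Ö. Saritaç, "Dynamic stochastic matching under limited time", *Operations Research*, 70 (2022).

[4] Aydin, G., and S. Ziya, "Pricing promotional products under upselling", *Manufacturing & Service Operations Management*, 10 (2008).

[5] Balcan, M.-F., and A. Blum, "Approximation algorithms and online mechanisms for item pricing", *Theory of Computing*, 3 (2007).

[6] Braverman, M., M. Derakhshan and A. Molina Lovett, "Max-weight online stochastic matching: improved approximations against the online benchmark", *Proceedings of EC* (2022).

[7] Chen, X., W. Ma, D. Simchi-Levi and L. Xin, "Assortment planning for recommendations at checkout under inventory constraints", *Mathematics of Operations Research*, 49 (2024).

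[8] Collina, N., N. Immorlica, K. Leyton-Brown, B. Lucier and N. Newman, "Dynamic weighted matching with heterogeneous arrival and departure rates", arXiv:2012.00689 (2020).

[9] Deng, Y., J. Mao, B. Sivan and K. Wang, "Approximately efficient bilateral trade", *Proceedings of STOC* (2022).

[10] Gallego, G., and G. van Ryzin, "A multiproduct dynamic pricing problem and its applications to network yield management", *Operations Research*, 45 (1997).

[11] Jiang, J., "Constant approximation for network revenue management with Markovian-correlated customer arrivals", arXiv:2305.05829 (2023).

[12] Joag-Dev, K., and F. Proschan, "Negative association of random variables with applications", *Annals of Statistics*, 11 (1983).

[13] Li, H., and W.T. Huh, "Pricing multiple products with the multinomial logit and nested logit models: concavity and implications", *Manufacturing & Service Operations Management*, 13 (2011).

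[14] Ma, Y., P. Rusmevichientong, M. Sumida and H. Topaloglu, "An approximation algorithm for network revenue management under nonstationary arrivals", *Operations Research*, 68 (2020).

[15] Netessine, S., S. Savin and W. Xiao, "Revenue management through dynamic cross selling in e-commerce retailing", *Operations Research*, 54 (2006), 893–913.

[16] Papadimitriou, C., T. Pollner, A. Saberi and D. Wajc, "Online stochastic max-weight bipartite matching: beyond prophet inequalities", *Proceedings of EC* (2021).

[17] Rusmevichientong, P., M. Sumida and H. Topaloglu, "Dynamic assortment optimization for reusable products with random usage durations", *Management Science*, 66 (2020).

[18] Samuel-Cahn, E., "Comparison of threshold stop rules and maximum for independent nonnegative random variables", *Annals of Probability*, 12 (1984).

[19] Shao, Q.-M., "A comparison theorem on moment inequalities between negatively associated and independent random variables", *Journal of Theoretical Probability*, 13 (2000).

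[20] Teng, Y., and Z. Yang, "Computational hardness of online stochastic matching", arXiv:2611.23157 (2026).

## Appendix

### Proof of Lemma 1

Let $B_j^n(x)$ be the expected profit from product $j$ in epochs $n,\dots,N$, starting with $x$ units and making no offers. The $x$-th unit matters exactly when at least $x$ requests arrive. Hence $B_j^{n+1}(x)-B_j^{n+1}(x-1)=c_j^n(x)$ for $x\ge1$.

Consider the profit collected before epoch $n$ plus $\sum_jB_j^n(X_j^n)$. Without an offer, its expected change in epoch $n$ is zero. A package sale adds $r-c_j^n(X_j^n)$ to the change. This includes the ER case $X_j^n=0$, since $c_j^n(0)=b_j$. Summing over $n$ proves the lemma. ∎

### Proof of Proposition 1

**a)** Choose each $j(i)$ uniformly among the other $m-1$ products. Run an optimal policy in a shadow system with the same arrivals. When it offers $j(i)$ to class $i$, make the same offer and report the response to it. When it offers anything else, make no offer and simulate the response.

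Actual inventories are at least the shadow ones, so the offers are feasible and their costs (2) are no larger. The law of the shadow system does not depend on the packaging, so each shadow sale is retained with probability $1/(m-1)$. By Lemma 1 the average gain is at least $\Gamma^*/(m-1)$, and some packaging does as well.

In all the examples below, $I_1=N$ and $\lambda_1=1/2$. Unless stated otherwise, $p_j=b_j=1$ and $q_{ij}\equiv0$.

For tightness, let $\eta=1/(2m)$. For $j\ge2$ let $I_j=1$, $\lambda_j=\eta$ and $q_{1j}(r)=\mathbf 1\{r\le\eta\}$. We have $c_j^n(0)=1$, and $c_j^n(1)\ge\eta$ for $n<N$. So only a sale from stock in the last epoch can contribute positively in Lemma 1.

Put $s=(1-\eta)^{N-1}=\Pr(Y_j^N=1)$. Any static packaging gains at most $\eta s/2$. Two given units both survive with probability $(1-2\eta)^{N-1}\le s^2$. Waiting until the last epoch and offering any surviving unit therefore gains at least
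$$\frac\eta2\Big[(m-1)s-\binom{m-1}2s^2\Big].$$
The ratio of the two bounds tends to $1/(m-1)$ as $N\to\infty$.

**b)** Part a), with $m$ large, covers the heuristics that use static packaging.

*Two-stage.* Let $m=2$, $N\ge3$, $I_2=1$, $\lambda_2=0$, $p_2=b_2=\ln N$, and $q_{12}(r)=e^{-r}\mathbf 1\{r\le\ln N\}$. Since $c_2^n(1)=0$, the heuristic charges $r=1$ while the unit is in stock, and it gains at most 1. Charging $\ln N$ while the unit is in stock gains at least $(1-e^{-1/2})\ln N$.

*Deterministic.* Let $m=2$, let $N\ge4$ be even, and let $I_2=1$, $\lambda_2=1/(2N)$ and $q_{12}(r)=(1-100r)^+$. An offer in the last epoch shows that $\Gamma^*>0$.

Suppose that the unit is in stock and $t=N-n\ge1$ epochs remain. Marginal package revenue is below the shortage penalty, so the deterministic problem selects the acceptance probability
$$\min\Big\{\frac12,\ \frac{1-\lambda_2t}{\lambda_1t}\Big\}\ge\frac1N .$$
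In each such epoch the unit thus leaves in a package with probability at least $1/(2N)=\lambda_2$. It does so during the first $N/2$ epochs with probability at least $(1-e^{-1/2})/2$, and its cost (2) is then at least $1-e^{-1/4}$. The product of these two numbers exceeds $0.04$. The unit earns at most $0.01$, and sales out of stock contribute negatively. The gain is therefore negative.

*Depletion ratio.* Add to the last example a product with $I_3=3N$ and $\lambda_3=1/(2N)$. It always has the largest ratio, so it is always the product offered to class 1, and the gain is zero. ∎

### Proof of Proposition 2

**a)** In unweighted i.i.d. matching, $N$ requests arrive with types drawn independently from a known distribution. Each may be matched on arrival to an unused neighboring offline vertex. Theorem 3.1 of [20] states that, for some $\varepsilon_0>0$, approximating the largest expected number of matches of an online policy within a factor $1\pm\varepsilon_0$ is NP-hard.

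Make each offline vertex $j$ a product with $I_j=1$ and $\lambda_j=0$. Make each type $i$ a product with $I_i=N$ and with $\lambda_i$ equal to its probability. Let all $p_j$ and $b_j$ equal 1. Let $q_{ij}(r)=\mathbf 1\{r\le1\}$ if $j$ is a neighbor of type $i$, and $q_{ij}\equiv0$ otherwise. By Lemma 1, $\Gamma^*$ is the optimal expected number of matches.

**b)** We reduce from vertex cover. Take a graph with $v$ vertices and $M\ge1$ edges, and an integer $k\le v$. Put
$$\eta=\frac1{2M},\qquad \delta=\frac1{2v+2},\qquad t(s)=\frac{1-(1-\eta)^s}{\eta}.$$
For $1\le s\le M$ we have $t(s)-t(s-1)=(1-\eta)^{s-1}\ge1/2$.

There is one unit of a product for each vertex, and one unit of a product 0. In the ER model all emergency costs are $1/\eta$, so emergency units are never profitable.

First, one customer arrives for each product and accepts no package. She will pay up to $\delta$ for a vertex product, or up to $t(M)-(k+1)\delta$ for product 0. Then there is one epoch for each edge, in which a class 0 customer arrives with probability $\eta$. She takes product 0 only at price zero, and will pay up to $1/\eta$ for either endpoint of the edge as an add-on.

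Without packages it is optimal to sell everything to the first customers. A positive gain requires keeping product 0. Suppose the firm also keeps a vertex set $C$ that covers $s$ edges. It can sell at most one package, so its best expected package revenue is $t(s)$. Its gain is then
$$t(s)-t(M)+(k+1-|C|)\,\delta .$$
Since $(k+1)\delta\le1/2$, this is positive exactly when $s=M$ and $|C|\le k$. ∎

### Proof of Proposition 3 and Theorem 1

We use the general form (7)–(8), which contains Definition 1.

**Step 1: monotonicity.** Fix $j$ and $n$, and let
$$\psi(d)=\lambda_j(p_j-d)+\sum_{i\ne j}\lambda_ia_{ij}^n(d).$$
Because $0\le\theta\le1$ and $s_{ij}$ is non-increasing in $d$, each $a_{ij}^n$ is non-increasing and 1-Lipschitz. So is $\psi$, because $\lambda\le1$. By (5), for $n\ge2$ and $x\ge1$,
$$\Delta_j^{n-1}(x)=\Delta_j^n(x)+\psi(\Delta_j^n(x))-\psi(\Delta_j^n(x-1)).$$
If $\Delta_j^n(x)\le\Delta_j^n(x-1)$, it follows that
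$$\Delta_j^n(x)\le\Delta_j^{n-1}(x)\le\Delta_j^n(x-1).$$
We have $\Delta_j^N(x)=0$ for $x\ge1$, and $\Delta_j^n(0)=b_j$ for all $n$. Backward induction with these interlacing inequalities proves Proposition 3a.

**Step 2: an identity for the gain.** Fix any policy. Let $\rho_i^n$ be the conditional expected margin of the offer it would make to class $i$ in epoch $n$, when units are valued at $\Delta_j^n(X_j^n)$.

Consider profit to date plus $\sum_jG_j^{n+1}(X_j)$. Supplying a unit of product $j$ lowers this quantity by $\Delta_j^n(X_j)$, apart from the payment received. The reduction comes through $G_j^{n+1}$ if there is stock, and through the emergency cost if there is none.

Hence, by (5), the profit before epoch $n$ plus $\sum_jG_j^n(X_j^n)$ has conditional expected increment
$$\sum_i\lambda_i\Big[\rho_i^n-\sum_{j\ne i}a_{ij}^n(\Delta_j^n(X_j^n))\Big].$$
The expected profit of the policy is $\sum_jG_j^1(I_j)$ plus the expected sum of these increments. The same formula holds for the policy that makes no offers, with $\rho=0$ and $X=Y$.

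Define
$$K=\sum_{j\ne i}s_{ij}\big(z,\Delta_j^n(Y_j^n)\big),\qquad K'=\sum_{j\ne i}s_{ij}\big(z,\Delta_j^n(X_j^n)\big),$$
suppressing the arguments $n,i,z$ here and in $\mu$ and $\theta$. Then $EK=\mu$. By Step 1 and $X\le Y$, we have $0\le K'\le K$. By (7), $\rho_i^n\le\int\min\{1,K'\}\,d\nu_i$, with equality for the index policy. Subtracting the two profit formulas gives
$$\Gamma(\pi)\le\sum_{n,i}\lambda_i\int E\big[\min\{1,K'\}+\theta(K-K')\big]\,d\nu_i , \tag{13}$$
with equality for the index policy.

In the case of Proposition 3b, $K\le1$ and $\theta=1$. The bracket in (13) then equals $K$ for every policy, so the index policy is optimal.

**Step 3: removing the policy.** For $0\le K'\le K$ and $0\le\theta\le1$,
$$\min\{1,\theta K\}\ \le\ \min\{1,K'\}+\theta(K-K')\ \le\ \theta K+1-\theta. \tag{14}$$
Indeed, if $K'\le1$, the middle term is $\theta K+(1-\theta)K'$. If $K'\ge1$, it lies between 1 and $1+\theta(K-1)$.

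The right side of (14) has expectation $\overline g(\mu)$. Applying (13) to an optimal policy gives $\Gamma^*\le\overline\Gamma$.

**Step 4: comparison with a Poisson variable.** We use two published facts.

- Multinomial counts are negatively associated, and so are non-increasing functions of distinct counts [12].
- If $Z_j$ are negatively associated and $Z_j^*$ are independent with the same marginals, then $E\phi(\sum Z_j)\le E\phi(\sum Z_j^*)$ for every convex $\phi$ for which the expectations exist [19, Theorem 1].

By Step 1, the $j$-th term of $K$ is a non-increasing function of the number of class $j$ arrivals before epoch $n$, with values in $[0,1]$. A variable in $[0,1]$ is dominated in convex order by the Bernoulli variable with the same mean, and hence by the Poisson variable with that mean. Convex order is preserved under independent sums. Thus $K$ is dominated in convex order by $P_\mu$.

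Since $t\mapsto\min\{1,\theta t\}$ is concave, $E\min\{1,\theta K\}\ge\underline g(\mu)$. Equality in (13), together with (14), gives $\Gamma(\pi)\ge\underline\Gamma$ for the index policy.

**Step 5: the constant.** It remains to show that $\underline g\ge0.45\,\overline g$. For $\mu\le1$,
$$\underline g(\mu)=1-e^{-\mu}\ge(1-1/e)\,\mu .$$

For $\mu>1$, let $k=\lfloor\mu\rfloor$. The identity $t\Pr(P_\mu=t)=\mu\Pr(P_\mu=t-1)$ gives $E(\mu-P_\mu)^+=\mu\Pr(P_\mu=k)$. Hence $\underline g(\mu)=1-\Pr(P_\mu=k)$. Maximizing over $\mu$ with $k$ fixed,
$$\sqrt\mu\,\Pr(P_\mu=k)\le\gamma_k:=\frac{(k+\frac12)^{k+1/2}e^{-k-1/2}}{k!}.$$
By concavity of the logarithm,
$$\ln\gamma_k-\ln\gamma_{k-1}=\int_{k-1/2}^{k+1/2}\ln t\,dt-\ln k\le0 .$$
So $\gamma_k\le\gamma_1=(1.5/e)^{1.5}<0.41$. With $s=\mu^{-1/2}$,
$$\underline g(\mu)-0.45\,\overline g(\mu)\ \ge\ 0.1-0.41s+0.45s^2>0,$$
because $0.41^2<4(0.1)(0.45)$. ∎

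### Proof of Proposition 4

The preceding proof used only (7), so it suffices to verify (7) in the two cases.

**a)** Here $R_i$ is the sum of the $k$ largest values $H_{ij}(d_j)$. This equals $\int_0^\infty\min\{k,\#\{j:H_{ij}(d_j)>z\}\}\,dz$. Take $s_{ij}=\mathbf 1\{H_{ij}>z\}/k$ and $\nu_i(dz)=k\,dz$.

**b)** Let $t_j=e^{\alpha_{ij}-\beta_id_j-1}$. The optimal margin $R$ satisfies
$$R=\sum_j\max_r e^{\alpha_{ij}-\beta_ir}(r-d_j-R)=\beta_i^{-1}e^{-\beta_iR}\sum_jt_j .$$
Thus $R_i=W(\sum_jt_j)/\beta_i$, where $W$ is the Lambert function, as in [13].

The function $W$ is concave on $[0,\infty)$, with $W(0)=0$ and $W'(\infty)=0$. Therefore $W(t)=\int_0^\infty\min\{t,z\}\,|W''(z)|\,dz$. Take $s_{ij}=\min\{1,t_j/z\}$ and $\nu_i(dz)=z|W''(z)|\,dz/\beta_i$. Then (7) holds. Finally, $\int s_{ij}\,d\nu_i=W(t_j)/\beta_i$ has derivative $-W(t_j)/(1+W(t_j))\in[-1,0]$ in $d_j$. ∎

### Proof of Theorem 2

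We first quantify the dependence between classes. Let $\mathcal F_{-l}^n$ be generated by the variables $Y_s^t$ with $s\ne l$ and $t\le n$.

**Lemma A1.** *Let $l\ne j$, and let $g\ge0$ satisfy $g(0)=0$. On the event $Y_j^n\ge1$:*

*a) $E[g(Y_l^n)\mid Y_j^1,\dots,Y_j^n]=E[g(Y_l^n)\mid Y_j^n]$;*

*b) $E[g(Y_l^n)\mid\mathcal F_{-l}^n]\le\kappa\,E[g(Y_l^n)\mid Y_j^n]$.*

*Proof.* Condition on a path of $Y_j$ that stays positive. In each epoch where $Y_j$ does not fall, class $l$ arrives independently with probability $\alpha=\lambda_l/(1-\lambda_j)$. The number of such epochs before $n$ depends only on $Y_j^n$. This proves a).

Now condition on $\mathcal F_{-l}^n$, which imposes a separate constraint on each epoch $t<n$. Call an epoch *occupied* if some $Y_s$ with $s\ne l$ falls in it. Class $l$ does not arrive in occupied epochs. In the others it arrives independently with probability $\lambda_l/(1-\sigma_t)$, where $\sigma_t$ is the total rate of the classes $s\ne l$ with $Y_s^t\ge1$. Note that $\lambda_j\le\sigma_t\le\lambda$.

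Since $g(0)=0$, only sets of fewer than $I_l$ arrival epochs of class $l$ matter. For such a set, divide its probability under the second conditioning by its probability under the first. If the numerator is positive, the ratio is a product over epochs:

- An epoch in the set contributes $(1-\lambda_j)/(1-\sigma_t)\le1/(1-\lambda)$.
- An epoch occupied by a class other than $j$ contributes $1/(1-\alpha)\le1/(1-\lambda)$.
- Every other epoch contributes at most 1.

At most $\sum_sI_s$ epochs are of the first two kinds, so the ratio is at most $\kappa$. ∎

Write $U_{ijk}^n$ and $F_{ijk}^n$ for $u_{ijk}^n$ and $f_{ijk}^n$ evaluated at $(Y_i^n,Y_j^n)$, and let $V_{ijk}^n=v_{ijk}^n(Y_j^n)$. Other tables written without arguments are also evaluated at $(Y_i^n,Y_j^n)$. By induction, $u_{ijk}^n(x,y)\ge0$, with equality when $xy=0$.

Under any policy, (12) shows that $U^n_{ijk}+\sum_{t<n}F^t_{ijk}$ is a martingale with respect to the history before epoch $n$. Thus $U_{ijk}$ is a nonnegative supermartingale, and
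$$\Phi=\sum_{n,i,j,k}EF_{ijk}^n=\frac1\kappa\sum_{n,i}\lambda_i\sum_{j\ne i}E[w_{ij}^nh_{ij}^n]. \tag{15}$$

By Lemma A1a, $V_{ijk}^n$ is the conditional expectation of $U_{ijk}^n$ given the path of $Y_j$ up to $n$. (Both vanish when $Y_j^n=0$.) It is therefore a supermartingale for the filtration of $Y_j$. The law of $Y_j^{n+1}$ given the full history depends only on $Y_j^n$, so $V_{ijk}$ is a supermartingale for the full history as well. Also, $V_{ijk}^1=U_{ijk}^1$.

Suppose class $i$ arrives in epoch $n$, with $Y_i^n\ge1$ and $Y_j^n\ge k$. Then $Y_i^{n+1}=Y_i^n-1$ and $Y_j^{n+1}=Y_j^n$, so (10) gives
$$r-c_j^n(Y_j^n-k+1)=(r-d_{ijk}^n)+U_{ijk}^{n+1}+\kappa\sum_{l\ne j}V_{ljk}^{n+1}. \tag{16}$$

**Step 1: the upper bound.** Take any policy, and suppose its $k$-th sale of $j$ as a complement is to class $i$ in epoch $n$. Then $Y_i^n\ge X_i^n\ge1$. Product $j$ has not yet run out, so $X_j^n=Y_j^n-k+1\ge1$. By Lemma 1, the gain is the expected sum of (16) over all package sales.

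The first terms have expected sum at most $\sum_{n,i}\lambda_iE\max_jh_{ij}^n$. Break ties in a fixed order, and consider the probability, given $(Y_i^n,Y_j^n)$, that this maximum is positive and attained by $j$. These probabilities are feasible weights in (11), with objective value $E[\max_jh_{ij}^n\mid Y_i^n]$. By (15), the first terms contribute at most $\kappa\Phi$.

Each pair $(j,k)$ occurs in at most one sale. Apply optional stopping to $\sum_iU_{ijk}$ and $\sum_lV_{ljk}$ just after that sale. The second and third terms then contribute at most $\Phi$ and $\kappa\Phi$. Hence
$$\Gamma^*\le(2\kappa+1)\Phi\le3\kappa\Phi .$$

**Step 2: marks understate the gain.** Now consider our policy. Hosts are never sold as complements, so $X_i=Y_i$ for every host $i$.

Fix a sample path and a complement $j$, and let $y=Y_j^{N+1}$. Suppose $s$ units were marked through actual sales and $s'$ were marked while $j$ was out of stock. If $D$ customers requested $j$, the number of individual sales displaced is
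$$\min\{D,I_j\}-\min\{D,I_j-s\}=(s-y)^+ .$$
At least $(s+s'-y)^+$ marked units have a number $k>y$.

If $s'>0$, the product ran out, so $s\ge y$ and $(s+s'-y)^+=(s-y)^++s'$. By (9), each of the $s'$ fictitious sales has $r\le p_j$. In all cases, therefore, the realized gain on product $j$ is at least
$$\sum_{k\text{ marked}}\big(r_k-p_j\mathbf 1\{Y_j^{N+1}<k\}\big),$$
where $r_k$ is the price at which unit $k$ was marked.

Given the history through the epoch $n$ of the mark, the subtracted term has mean $c_j^n(Y_j^n-k+1)$. So $\Gamma(\pi)$ is at least the expected sum of (16) over marked units.

**Step 3: the value of one unit.** Fix the roles, a complement $j$ and a unit $k$, and drop $j,k$ from the notation. Draw in advance, for each epoch, the random numbers that decide nominations, the pick and acceptance.

For a host $i$, call epoch $n$ an *$i$-hit* if class $i$ arrives, $j$ is picked, $k_{ij}^n=k$, and the acceptance draw is favorable at the price attaining $h_{ij}^n$. This definition ignores marks and actual stock. The unit is marked at the first hit.

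Let $\tau$ be the epoch of the first hit, and let $\tau_i\ge\tau$ be that of the first hit by a host other than $i$. Set either equal to $N$ if there is no such hit. This is harmless because $U$ and $V$ vanish at $N+1$.

Let $\epsilon_i^n$ be the probability, given $Y^n$ and a class $i$ arrival, that $j$ is not picked when nominated. With $t$ other nominees this probability is $t/(t+1)\le t/2$. Thus
$$\epsilon_i^n\le\frac1{2\kappa}\sum_{l\ne j,\ l\text{ a complement}}w_{il}^n . \tag{17}$$

The event $\{\tau\ge n\}$ is determined before epoch $n$. The expected value of $r-d$ at the mark, counted as zero if there is no mark, is therefore
$$E\sum_{n\le\tau}\sum_{i\text{ host}}F_i^n(1-\epsilon_i^n).$$
By optional stopping, $E\sum_{n\le\tau}F_i^n=U_i^1-EU_i^{\tau+1}$.

In (16), the term $U_i^{\tau+1}$ is recovered for the host that makes the first hit. For every other host, $\tau=\tau_i$. So the expected value of (16) for this unit is at least
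$$\sum_{i\text{ host}}\Big(U_i^1-\sum_nE[F_i^n\epsilon_i^n]\Big)+\sum_{i\text{ host}}\Big(\kappa\,EV_i^{\tau+1}-EU_i^{\tau_i+1}\Big). \tag{18}$$

We claim that the second sum is nonnegative. A host $i$ is never nominated, and a hit by another host $l$ occurs only in an epoch where $Y_l$ falls. Hence $\{\tau_i=n\}$ is determined by $\mathcal F_{-i}^{n+1}$ and the advance draws, and these draws are independent of the arrivals. Applying Lemma A1b at each time $n+1$ gives
$$EU_i^{\tau_i+1}\le\kappa\,EV_i^{\tau_i+1}\le\kappa\,EV_i^{\tau+1}.$$
The last inequality holds because $V_i$ is a supermartingale and $\tau\le\tau_i$. This proves the claim.

**Step 4: averaging over roles.** The tables do not depend on the roles. A given pair $(i,j)$ consists of a host and a complement, in that order, with probability 1/4. In addition a given third product $l$ is a complement with overall probability 1/8. Summing (18) over units and using (17),
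$$\Gamma(\pi)\ge\frac\Phi4-\frac1{16\kappa}\sum_{n,i,j,k}\ \sum_{l\ne i,j}E\big[F_{ijk}^nw_{il}^n\big].$$

The variable $F_{ijk}^n$ is $\mathcal F_{-l}^n$-measurable and vanishes unless $Y_i^n\ge1$. On each event $Y_i^n=x\ge1$, apply Lemma A1b with $i$ in the place of $j$ and with $g=w_{il}^n(x,\cdot)$. The constraint in (11) then gives
$$\sum_{l\ne i,j}E\big[F_{ijk}^nw_{il}^n\big]\le\kappa\,E\Big[F_{ijk}^n\sum_{l\ne i}E[w_{il}^n\mid Y_i^n]\Big]\le\kappa\,EF_{ijk}^n .$$
By (15), $\Gamma(\pi)\ge\Phi/4-\Phi/16=3\Phi/16$. Together with Step 1, this proves the theorem. ∎
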